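# Adaptive Two-player Rotor Games with Many Particles are EXPTIME-complete on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *rotor game*, a particle moves on a directed graph. Some vertices use their outgoing arcs in cyclic order, and at the others one of two players picks the next arc. Auger, Coucheney and Duhazé solved one-particle rotor games on tree-like multigraphs in linear time, and proposed many particles and bounded width as the next cases. We show that both cases are intractable for two *adaptive* players, who choose again at every visit.

Suppose that $N$ particles are launched one after another, with $N$ written in binary, and that the payoff is the number of particles reaching target sinks. Our main theorem is that this game is EXPTIME-complete, already on rooted trees of depth four whose arcs all point away from the root. On such a tree with $n$ vertices, the value can be approximated within $n/4$ in polynomial time, whereas an error of $n^{1-\varepsilon}$ is EXPTIME-hard for every fixed $\varepsilon>0$.

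With one particle, the adaptive game on tree-like multigraphs is solved in a linear number of arithmetic operations. It becomes EXPTIME-complete on a tree plus one vertex, and on a tree plus a large enough fixed number of edges.

## 1 Introduction

A *rotor walk* [14] replaces the coin flips of a random walk by a round-robin rule: each vertex sends its successive visitors along the successive arcs of a cyclic list. The walk follows the corresponding Markov chain closely. When $N$ particles are routed, the number absorbed by a sink differs from its expectation by an amount bounded independently of $N$ [12].

Deciding where one particle stops is the ARRIVAL problem [6]. It has a subexponential algorithm [9], a quasi-polynomial one for bounded treewidth [11], and, in a recent preprint, a polynomial one [7]. The version with many particles has been studied on path multigraphs [3] and on tree-like multigraphs [10].

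Adding players gives a deterministic counterpart of simple stochastic games [5]. Fearnley, Gairing, Mnich and Savani [8] proved that the one-player game is NP-complete, and that the two-player game is PSPACE-hard and in EXPTIME. The same two-player bounds appear in [1, 17].

Auger, Coucheney and Duhazé [2] found a tractable class. On *tree-like multigraphs*, each subtree can be summarized by its *return flow*, which measures how often it sends the particle back, and this gives linear-time algorithms. Their players mainly choose an initial rotor position. The adaptive players of [8], who choose at every visit, are treated briefly in [2, Section 6.3]. The paper ends by proposing two extensions, to many particles and to graphs of bounded width.

### Contributions and Organization of the Paper

All players in this paper are adaptive. We make no claim about players who only choose initial rotor positions.

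Our main result (Theorem 12) is that the two-player game with a binary number $N$ of particles is EXPTIME-complete on trees of depth four directed away from the root. Each particle makes at most four moves in such a tree. If the rotors were replaced by random choices, the value would be $N$ times a number computed by backward induction. The rotors change this value by at most a quarter of the number of arcs (Theorem 15). This bounded correction is therefore enough to encode exponential-time computations.

Section 2 gives the definitions. Section 3 extends return flows to two adaptive players with one particle. Section 4 introduces *fork games*, in which a player stores a bit by leaving one of two periodic counters in the middle of its period. Section 5 realizes fork games on trees and proves the main result.

Sections 6 and 7 return to one particle and show that the tractability of Section 3 is lost very close to trees. One additional vertex gives EXPTIME-completeness, so the threshold lies between treewidth one and two. A fixed number of additional edges does too, even with a fixed number of controlled vertices. Either theorem also closes the gap left in [8]. That problem is quoted as PSPACE-complete in [2], but only hardness is proved in [8].

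The table lists our results in bold. Linear bounds count arithmetic operations. Since P $\neq$ EXPTIME, the three EXPTIME entries exclude polynomial algorithms unconditionally.

| Graph and particles | 0 player | 1 player (Max) | 2 players |
|---|---|---|---|
| Tree-like multigraph, $N=1$ | linear [2] | linear [2] | **linear** |
| Arborescence, $N$ unary | P | **P** | **PSPACE-complete** |
| Arborescence, $N$ binary | P | **NP-complete** | **EXPTIME-complete** |
| Tree plus one vertex, $N=1$ | P [7] | in NP [8] | **EXPTIME-complete** |
| Tree plus $O(1)$ edges, $N=1$ | P [7] | in NP [8] | **EXPTIME-complete** |

Our reductions sequence their steps with one central rotor, an idea taken from the control gadget of [8]. Other borrowed ideas are credited where they are used.

## 2 Basic Definitions

### 2.1 Rotor Games

**Definition 1 (Rotor Game).** A *rotor game* is a directed multigraph $G=(V,\mathcal A)$ with a starting vertex $u_0$ and a partition $V=V_r\cup V_{\rm Max}\cup V_{\rm Min}\cup S_0$.

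- The vertices of $S_0$ are the *sinks*. They are the vertices without outgoing arcs, and each has value $0$ or $1$.
- Each *rotor* $v\in V_r$ has an explicit list of its outgoing arcs. We write $v:[w_1,\dots,w_k]$ for the list of their heads. The $i$-th departure from $v$ goes to $w_i$, with indices taken modulo $k$.
- At a *controlled* vertex, in $V_{\rm Max}$ or $V_{\rm Min}$, the owner picks an outgoing arc at every visit, knowing the whole history.

**Definition 2 (Value).** In the game with $N$ particles, the particles start at $u_0$ one at a time, each after the previous one has reached a sink. Rotors are never reset. The *payoff* is the number of particles that reach a sink of value $1$. Max (she) maximizes it and Min (he) minimizes it. The value of this game is denoted by $\mathrm{val}_N$.

For $N=1$, a player *wins* by obtaining his or her preferred payoff, so infinite plays are won by Min. This is the reachability switching game of [8], with possibly several targets.

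The *underlying graph* $\overline G$ is obtained by forgetting directions and multiplicities. The game is *tree-like* if $\overline G$ is a tree. It is an *arborescence* if, in addition, all arcs point away from $u_0$. It is *simple* if it has no parallel arcs.

### 2.2 Complexity Issues

> **ROTOR GAME.** Given a rotor game and integers $N$ and $\kappa$, is $\mathrm{val}_N\ge\kappa$?

A state consists of the position of the particle, the positions of the rotors, the number of particles launched and the current payoff. There are exponentially many states, and obtaining payoff $\kappa$ is a reachability objective on them. Hence the value exists and the problem is in EXPTIME, even for binary $N$.

### 2.3 The Transition Game

Our lower bounds start from a formula game in the style of Stockmeyer and Chandra [15].

**Definition 3 (Transition Game).** Let $\Phi(z,z')$ be a CNF formula on $z,z'\in\{0,1\}^n$, with three literals per clause, repetitions allowed. Put $z^0=0$. In round $s\ge1$, Max announces a bit $y^s$, and then Min chooses $z^s\in\{0,1\}^n$. Max wins as soon as $z^s_1\neq y^s$ or $\Phi(z^{s-1},z^s)$ is false. Min wins if this never happens.

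The set of vectors from which Max wins within $i$ rounds increases with $i$ and then stabilizes. So either Max can win within $2^n$ rounds, or Min has a winning strategy.

**Lemma 4.** *Deciding the winner of a transition game is EXPTIME-hard. Given $T$ in unary, it is PSPACE-hard to distinguish games that Max wins within $T$ rounds from games that Min wins.*

*Proof.* By [4], EXPTIME is alternating polynomial space and PSPACE is alternating polynomial time. Take an alternating machine that halts on every branch and has two successors for every non-halting configuration.

Let $z$ consist of the bit $z_1$, a configuration, and auxiliary bits. Encode the initial configuration by zero. Consider a circuit checking that the configuration in $z'$ is not a rejecting one, and that it is:

- the successor number $z'_1$ of the configuration in $z$, if that configuration is universal;
- one of its two successors, if it is existential;
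- the same configuration, if it is accepting.

Let $\Phi$ say that the auxiliary bits of $z'$ are the gate values of this circuit and that its output is true. If the machine accepts, Min wins. Otherwise Max wins within the running time of the machine. Both classes are closed under complement. ∎

## 3 One Particle on Tree-like Multigraphs

We first adapt the return flows of [2] to two adaptive players. A strategy is *positional* if it always uses the same arc at each vertex.

Root the tree at $u_0$ and delete the vertices that cannot be reached from $u_0$. Let $T_v$ be the subtree below $v$. An *entry* into $T_v$ begins when the particle arrives from the parent of $v$. It ends with a *return* to the parent, or with a win for one player. Staying in $T_v$ forever is a win for Min.

**Definition 5 (Type).** Let $X$ be a player and $r\geq1$ an integer. A vertex $v$ has *type* $(X,r)$ if both players have positional strategies in $T_v$ such that:

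1. for each player, the strategy ensures that each of the first $r-1$ entries ends with a return or with a win for that player;
2. the strategy of $X$ ensures that the $r$-th entry, if it occurs, ends with a win for $X$.

It has type $\infty$ if there are positional strategies satisfying property 1 for all entries.

**Theorem 6.** *A tree-like game with one particle can be solved with $O(|\mathcal A|)$ arithmetic operations on integers of $O(|\mathcal A|)$ bits. The winner has a positional winning strategy.*

*Proof.* We compute a type for every vertex, starting from the leaves. Each player keeps the strategies already built in the subtrees. A sink has type $(\mathrm{Max},1)$ or $(\mathrm{Min},1)$, according to its value.

Let $v$ be controlled by $X$, and let $Y$ be the opponent. Suppose that some child has a type $(X,r)$, or that $X=\mathrm{Min}$ and some child has type $\infty$. Then $X$ wins by always moving to this child, so $v$ has type $(X,1)$.

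Suppose there is no such child. The strategy of $Y$ then ensures that every entry into a child ends with a return to $v$ or a win for $Y$. Infinitely many such returns are a win for $Y$ if $Y=\mathrm{Min}$. They are impossible if $Y=\mathrm{Max}$, because all children then have types $(\mathrm{Max},r)$. If $v$ has an arc to its parent, $X$ can always use it, and $v$ has type $\infty$. Otherwise $v$ has type $(Y,1)$.

Now let $v$ be a rotor. If no child has a finite type, then $v$ has type $\infty$ when it has an arc to its parent, and type $(\mathrm{Min},1)$ otherwise. In the remaining case, read the list of $v$ cyclically until, for the first time, a child of some type $(X,r)$ has been read $r$ times. Let $k$ be the number of times the parent was read before this point. By property 1, each player can ensure that all earlier entries into children return or are wins for that player. By property 2, $X$ wins at this point at the latest. So $v$ has type $(X,k+1)$.

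The position of the $r$-th occurrence of a child is found by one Euclidean division, so $v$ costs $O(\deg^+v)$ operations. Moreover $k\le r\deg^+v$, which gives the bound on bit length. The root has no parent, so its type is $(X,1)$ for some $X$, and $X$ is the winner. ∎

## 4 Fork Games

With many particles, the payoff is a sum of contributions from disjoint subtrees. We show here that a sum of periodic functions can simulate the transition game.

**Definition 7 (Fork Game).** A *fork game* has a threshold $\theta\ge1$ and a list of *components* of two kinds.

- A *dial* has one periodic function $Q:\mathbb Z\to\mathbb Z$ and one counter. The counter increases by one at each tick.
- A *fork* has an owner, two periodic functions $Q_0,Q_1$, and one counter for each function. At each tick, the owner increases exactly one of the two counters by one.

Functions are given by tables with unary entries, and counters have given initial values. The *score* $S_t$ is the sum of all functions evaluated at their counters after $t$ ticks. We require $S_0=0$.

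A strategy may depend only on the moves of earlier ticks. Max *wins by tick $T$* if she has a strategy ensuring $S_t\ge\theta$ for some $t\le T$. Min *wins* if he has a strategy ensuring $S_t\le\theta-1$ for all $t$.

**Lemma 8 (Simulation by Forks).** *From a transition game one can compute in polynomial time a fork game and a polynomially bounded integer $R$ with the following properties. If Max wins the transition game within $T$ rounds, she wins the fork game by tick $RT$. If Min wins the transition game, he wins the fork game.*

*Proof.* Let $R\ge8$ be a power of two that exceeds the number of clauses of $\Phi$ by at least five. For $1\le j\le R$, we call tick $(s-1)R+j$ *step $j$ of round $s$*. The threshold is $\theta=3$.

*Tests.* We use a variable $y$ and two banks of $n$ variables. In odd rounds, bank 1 plays the role of $z'$ and bank 2 that of $z$. In even rounds the roles are exchanged. The following clauses are *tested* in each round:

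- at step 3, the clause $\neg y\vee z_1'\vee z_1'$;
- at step 4, the clause $y\vee\neg z_1'\vee\neg z_1'$;
- at step $4+i$, the $i$-th clause of $\Phi(z,z')$.

Nothing is tested at the other steps, which include steps $1$, $2$ and $R$. The test at tick $t$ depends only on $t \bmod 2R$.

*Min's forks.* Define the phase of bank $\beta\in\{1,2\}$ by
$$a_\beta(t)=\bigl(t-1-(\beta-1)R\bigr)\bmod 2R .$$
It vanishes exactly at step 1 of the rounds in which this bank plays the role of $z'$.

Each variable $x$ of bank $\beta$ is a fork of Min with period $2R$. Its counter $0$ starts at $a_\beta(0)$ and its counter $1$ starts at $0$. The two counters therefore always add up to $a_\beta(t)$ modulo $2R$.

Let $w_{x,v}(a)$ be the number of literals falsified by $x=v$ in the clause tested when $a_\beta(t)=a$. It is zero if nothing is tested. Put
$$Q_{x,v}(0)=0,\qquad Q_{x,v}(a)=3+w_{x,v}(a)\quad(0<a<2R).$$
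The *excess* $e_x(t)$ is the sum of the two functions at their counters, minus $3$ if $a_\beta(t)\ne0$.

Call the fork *clean* if one of its counters is zero modulo $2R$. If it is clean and $a_\beta(t)\neq0$, the index $v$ of the other counter is the *value* of $x$. The definitions give three facts.

- If the fork is not clean, then $e_x\ge3$.
- If it is clean, then $e_x$ is the number of false literals on $x$ in the current test.
- To keep it clean, Min must advance the nonzero counter until that counter returns to zero.

So if Min keeps his forks clean, he freely chooses $z'$ at step 2 of each round. This value persists to the end of the next round. Bank 2 holds $z^0=0$ throughout round 1.

*Max's fork.* The variable $y$ is a fork of Max with period $R$, whose counters $p_0,p_1$ start at zero. For $0\le a<R$, put
$$Q_{y,v}(a)=\begin{cases}0&\text{if }a=0,\\-1&\text{if }(v,a)=(1,3)\text{ or }(v,a)=(0,4),\\-2&\text{otherwise.}\end{cases}$$
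The excess $e_y(t)$ is $Q_{y,0}(p_0)+Q_{y,1}(p_1)$, plus $2$ if $R$ does not divide $t$.

If Max advances counter $v$ throughout every round, with $v$ depending on the round, then $e_y$ is the number of literals falsified by $y=v$ in the current test. In any play, $e_y\le0$ whenever both counters are nonzero modulo $R$. It follows that, whatever Max does, $e_y\le0$ except in the following two situations, where $e_y=1$:
$$\text{step 3 with }(p_0,p_1)\equiv(0,3),\qquad\text{step 4 with }(p_0,p_1)\equiv(4,0)\pmod R.\tag{1}$$

*The dial.* One dial of period $2R$ supplies the correction terms in the definitions of the excesses. Thus $S_t=e_y(t)+\sum_xe_x(t)$. In particular $S_0=0$.

*Suppose Max wins the transition game within $T$ rounds.* At the start of round $s$ she reads $z^{s-1}$ from Min's forks and computes $y^s$. She then advances counter $y^s$ throughout the round. All excesses are nonnegative, so an unclean fork gives $S_t\ge3$. If all of Min's forks stay clean, the play simulates the transition game. Within $T$ rounds some tested clause then has three false literals, and again $S_t\ge3$.

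*Suppose Min wins the transition game.* He keeps his forks clean. After step 1 of round $s$, he sets $y^s=1$ if $p_1\bmod R\in\{1,2,3\}$, and $y^s=0$ otherwise. At step 2 he writes his winning answer $z^s$, for which $z^s_1=y^s$.

If $y^s=0$, then $p_1\not\equiv3$ at step 3. By (1), the score is at most $0+2$ at step 3 and at most $1+0$ at step 4.

If $y^s=1$, then $p_1\bmod R\in\{1,\dots,6\}$ at step 4, so $p_1\not\equiv 0$. By (1), the score is at most $1+0$ at step 3 and at most $0+2$ at step 4.

At every other step $e_y\le0$, and the tested clause, if any, has a true literal. Hence $S_t\le2$ for all $t$. ∎

## 5 Many Particles on Arborescences

### 5.1 Waves

The *balance* of a subtree is the number of particles absorbed by its sinks of value $1$, minus the number absorbed by its sinks of value $0$. If the final balance of the whole tree is $B$, the payoff is $(N+B)/2$.

**Definition 9 (Wave).** A *wave* is a periodic function $W:\mathbb N\to\mathbb Z$ with $W(0)=0$ and $|W(k)-W(k-1)|=1$ for all $k\ge1$. If $W$ has period $\ell$, the *rotor of $W$* has $\ell$ sinks as children, and the $k$-th sink has value $(1+W(k)-W(k-1))/2$.

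After $k$ particles, the balance of this rotor is $W(k)$.

The functions of a fork game are not waves, so we stretch each tick over $M$ particles. A player could then split these particles between the two counters. The following interpolations make this useless.

Let $Q$ be periodic, with $Q(0)=0$ and $|Q(a+1)-Q(a)|\le c$ for all $a$, where $c\ge1$ is an integer. Let $K$ be a positive even integer, and put $M=2cK$. For $k=Ma+j$ with $0\le j\le M$, define
$$Q^+(k)=\min\{KQ(a)+j,\ KQ(a+1)+M-j\},$$
$$Q^-(k)=\max\{KQ(a)-j,\ KQ(a+1)-M+j\}.$$

**Lemma 10 (Rounding).** *The functions $Q^+$ and $Q^-$ are waves, and $Q^\pm(Ma)=KQ(a)$. If $|k-Ma|\le M/2$, then $Q^-(k)\le KQ(a)\le Q^+(k)$.*

*Proof.* We have $|KQ(a+1)-KQ(a)|\le M/2$, which gives the values at multiples of $M$. Both functions are periodic and 1-Lipschitz, and their value at $k$ has the parity of $k$. So they are waves.

If $k=Ma+j$ with $0\le j\le M/2$, both terms in the minimum defining $Q^+(k)$ are at least $KQ(a)$. The case $k=Ma-j$ and the bound on $Q^-$ are symmetric. ∎

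### 5.2 From Fork Games to Trees

**Lemma 11 (Tree of a Fork Game).** *Let $F$ be a fork game with $m$ components and threshold $\theta$, whose functions change by at most $c\geq1$ between consecutive arguments. Let $K$ be a positive even integer and $M=2cK$. In time polynomial in $K$ and in the size of $F$, one can build a simple arborescence of depth at most 4 such that:*

1. *if Max wins $F$ by tick $T$ and $N\ge2mMT$, then $2\,\mathrm{val}_N\ge N+K\theta$;*
2. *if Min wins $F$, then $2\,\mathrm{val}_N\le N+K(\theta-1)+2m$ for every $N$.*

*The tree has at most $\lambda K$ vertices, where $\lambda$ is polynomial in the size of $F$ and independent of $K$. If $F$ has no forks, the depth is 3 and the root is the only controlled vertex.*

*Proof.* If the counter of a function $Q$ starts at $a_0$, replace $Q$ by $a\mapsto Q(a_0+a)-Q(a_0)$ and start the counter at zero. Since $S_0=0$, scores are unchanged.

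*Construction.* The root belongs to Max and has two children. The first is the *idle rotor*, with wave $0,1,0,1,\dots$. The second is a rotor $d$ with the following $2m$ children:

- for each dial $Q$, the rotor of $Q^+$;
- for each fork of Min, a vertex of Min whose children are the rotors of $Q_0^+$ and $Q_1^+$;
- for each fork of Max, a vertex of Max whose children are the rotors of $Q_0^-$ and $Q_1^-$;
- $m$ *tents*, which are rotors of the wave $k\mapsto-\mathrm{dist}(k,M\mathbb Z)$.

The claims on size and depth are immediate.

*Rounded plays.* A *tick* of the tree consists of $M$ full turns of $d$, so each child of $d$ receives $M$ particles per tick. Suppose that after $t$ ticks a fork vertex has sent $p$ particles to its first child and $Mt-p$ to its second. Put $\hat p=\lceil p/M-1/2\rceil$.

In each tick, $\hat p$ increases by $0$ or $1$. So the pairs $(\hat p,t-\hat p)$ form a legal play of the fork. Each of the two particle counts is within $M/2$ of $M$ times the corresponding rounded counter. Let $S_t$ be the score of this *rounded play* of $F$.

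A player follows a strategy of $F$ by applying it to the rounded play of the earlier ticks. At each fork, the player sends all $M$ particles of the current tick to the prescribed child.

Let $B_t$ be the balance below $d$ at the end of tick $t$. At that moment the tents contribute zero. The dials, and the forks of a player who follows a strategy of $F$, contribute exactly $K$ times their part of $S_t$. Applying Lemma 10 to the opponent's forks gives
$$B_t\ge KS_t\ \text{ if Max follows a strategy of }F,\qquad B_t\le KS_t\ \text{ if Min does.}$$

*Proof of 1.* Max sends particles to $d$ and follows her winning strategy until $S_t\ge\theta$. This takes at most $2mMT$ particles. She sends the remaining ones to the idle rotor, whose balance is nonnegative. The final balance is at least $K\theta$.

*Proof of 2.* Min follows his winning strategy, so $B_t\le K(\theta-1)$ for all $t$. Consider the moment when exactly $k$ full turns of $d$ have been completed. Let $Mt$ be a multiple of $M$ nearest to $k$, and put $j=|k-Mt|$. If $Mt>k$, continue the play in thought to the end of tick $t$, with Min keeping his strategy.

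Between turn $k$ and turn $Mt$, each of the $m$ component subtrees receives $j$ particles. Their total balance at turn $k$ is therefore at most $B_t+mj$. The tents contribute exactly $-mj$. So the balance below $d$ is at most $K(\theta-1)$ after every full turn.

A final incomplete turn adds at most $2m-1$, and the idle rotor adds at most $1$. ∎

### 5.3 Two-player Rotor Game

**Theorem 12 (Main Theorem).** *On simple arborescences of depth at most 4, ROTOR GAME is EXPTIME-complete when $N$ is binary, and PSPACE-complete when $N$ is unary. For every fixed $0<\varepsilon<1$, the respective hardness also holds for computing $\mathrm{val}_N$ with additive error $|V|^{1-\varepsilon}$.*

*Proof.* Membership in EXPTIME was shown in Section 2.2. For unary $N$, plays have polynomial length, so a depth-first search of the game tree uses polynomial space.

For hardness, apply Lemma 8 and then Lemma 11 to a transition game. Choose a polynomially bounded even $K$ with $K\ge4m$ and $K^\varepsilon>8\lambda$. Take $N=2mMR\,2^n$, which has polynomially many bits. According to the winner of the transition game, either
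$$\mathrm{val}_N\ge\frac{N+3K}{2}\qquad\text{or}\qquad \mathrm{val}_N\le\frac{N+2K}{2}+m .$$
These bounds differ by $K/2-m\ge K/4$, while $|V|^{1-\varepsilon}\le(\lambda K)^{1-\varepsilon}<K/8$. Lemma 4 now gives EXPTIME-hardness of both the exact and the approximate problem.

For unary $N$, use the second part of Lemma 4 and take $N=2mMRT$. ∎

**Remark 13 (Out-degree Two).** Choose $c$ and $K$ to be powers of two, and add zero dials until $m$ is a power of two. Every list then has length $2^i$ for some $i$. A complete binary tree of two-arc rotors of depth $i$ visits its leaves in a fixed cyclic order, so it can replace such a rotor. Hence the hardness results also hold on binary arborescences of logarithmic depth, whose rotors are the two-way switches of [6].

### 5.4 One-player Rotor Game

Without players, the number of particles on each arc of an arborescence is computed by propagation from the root. One controlled vertex is enough to make the problem hard.

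**Theorem 14.** *On arborescences with $V_{\rm Min}=\emptyset$, ROTOR GAME is in P when $N$ is unary. It is NP-complete when $N$ is binary, even on simple arborescences of depth 3 in which only the root is controlled.*

*Proof.* Call an assignment of nonnegative integers to the arcs *consistent* if the root emits $N$, every other non-sink vertex emits what it receives, and every rotor splits its total as its list prescribes. Every play gives a consistent assignment, which determines the payoff. Conversely, Max realizes any consistent assignment by using its numbers as quotas, by induction from the root. This proves membership in NP.

For unary $N$, compute bottom-up the best payoff of each subtree for each number $k\le N$ of particles. This takes a sum at a rotor, and iterated $(\max,+)$ convolutions at a vertex of Max.

For hardness we use the classical encoding of assignments by residues [16]. Given a 3-CNF formula, let $\pi_i$ be the $i$-th prime, and say that variable $i$ is true at tick $t$ if $t\equiv1\pmod{\pi_i}$. For each clause create a dial whose function is the truth value of the clause at $t$, minus its truth value at $0$. Its period is a product of at most three of these primes.

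Let $\theta$ be the number of clauses that are false at $0$; we may assume $\theta\geq1$. Then $S_t\ge\theta$ exactly when all clauses hold at $t$. By the Chinese remainder theorem, every assignment occurs by tick $\prod_i\pi_i$. Apply Lemma 11 with $K=4m$. ∎

### 5.5 Approximating the Value

On an arborescence, define $h$ from the leaves upwards. At a sink, $h$ is its value. At a vertex of Max, a vertex of Min or a rotor, $h$ is respectively the maximum, the minimum or the average of $h$ over the heads of the outgoing arcs. This is the value of the corresponding stochastic game, and it is computable in polynomial time.

The next bound is the argument of Holroyd and Propp [12], applied to a game. It shows that the exponent $1-\varepsilon$ in Theorem 12 cannot be replaced by $1$.

**Theorem 15.** *On an arborescence, $|\mathrm{val}_N-Nh(u_0)|\le|\mathcal A|/4$ for every $N$.*

*Proof.* By telescoping, the payoff minus $Nh(u_0)$ is the sum of the increments of $h$ over all moves.

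At a rotor $v:[w_1,\dots,w_\ell]$, the increments of a full turn add up to zero. An incomplete turn of $k$ moves contributes
$$\Bigl(1-\frac k\ell\Bigr)\sum_{i\le k}h(w_i)-\frac k\ell\sum_{i>k}h(w_i).$$
Since $0\le h\le1$, this has absolute value at most $k(\ell-k)/\ell\le\ell/4$. So the rotors contribute at most $|\mathcal A|/4$ in absolute value.

If Max always moves to a child maximizing $h$, every move from a controlled vertex has a nonnegative increment. This gives the lower bound. The upper bound is symmetric. ∎

## 6 One Particle on a Tree plus One Vertex

With one particle there is no running score, so the test of a clause must be enforced in another way. We use a small tree-shaped gadget that lets Max challenge Min.

### 6.1 The Watchdog

**Definition 16 (Programmed Game).** A *programmed game* is a one-particle game that starts at a rotor $d$, whose list is called the *program*. It contains the following *watchdog*, in which each bold digit is a separate sink with that value:

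- a vertex $a$ of Max with arcs to $d$ and $p$, and a vertex $a'$ of Max with arcs to $d$ and $p'$;
- four rotors $p:[q,\mathbf 1]$, $\ q:[d,\mathbf 0]$, $\ p':[q',\mathbf 0]$ and $q':[q,\mathbf 1]$.

A *guard* is a vertex of Min with two arcs, one of which goes to $q'$. The game has no other sinks. The only other arcs entering the watchdog go from $d$ to $a$ and $a'$, which both occur in the program. We require that, whatever the players do, a particle leaving $d$ returns to $d$ or reaches a sink. Such an excursion is a *call*.

The moves $a\to p$ and $a'\to p'$, and the moves from a guard to $q'$, are *loud*. In the *quiet game* they are forbidden. A *window* is the part of a play between two consecutive visits to $a$. It *fails* if it visits no guard.

**Lemma 17 (Watchdog).** *Suppose that in the quiet game, at each visit to $a$, later choices cannot affect whether the window starting there fails.*

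1. *If Max can force a failing window in the quiet game, she wins the programmed game.*
2. *If Min can prevent all failures in the quiet game, he wins the programmed game.*

*Proof.* (1) Max follows her quiet strategy until one of two events occurs.

The first event is a loud move of Min. The particle then goes through $q'$ and $q$ back to $d$, and the next visit to $q'$ leads to $\mathbf 1$. Max stays quiet at $a$, and at the next visit to $a'$ she moves through $p'$ to $q'$. She wins then, or earlier if Min moves to $q'$ again.

The second event is that a failing window is about to start, which Max can recognize by assumption. She moves from $a$ to $p$, and the particle goes through $q$ back to $d$. She stays quiet during the window, in which no guard is visited. At the next visit to $a$ she moves to $p$ again and reaches $\mathbf 1$.

(2) Min follows his quiet strategy, except that he moves to $q'$ at the first guard met after a visit to $p$. If nobody is ever loud, he wins. Otherwise the first loud move is made by Max.

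If this move is $a'\to p'$, the particle goes through $q'$ and $q$ back to $d$. Any further loud move of Max leads at once to $\mathbf 0$, either from $p'$ or through $p$ and $q$. Min makes no loud move, so he wins.

If this move is $a\to p$, the particle goes through $q$ back to $d$, as it would after the quiet move. The window starting here does not fail under Min's quiet strategy. So $q'$ is entered for the first time before the next visit to $a$, either from a guard or from $p'$. The particle continues to $q$ and then to $\mathbf 0$. ∎

### 6.2 Registers and Tests

Let $b$ be a guard whose quiet arc goes to $d$. A *register* $x$ is a rotor with one arc to $b$ and one arc to $d$. Its value is $1$ if its next arc goes to $b$, and $0$ otherwise. Its *writer* $w_x$ is a controlled vertex with arcs to $x$ and $d$. A call to $w_x$ lets its owner set the value of $x$ freely.

A *probe* of a bit is a sequence of calls with the following property in quiet play. Of two successive probes, the first meets a guard exactly when the bit is $1$, and the second exactly when it is $0$. Together they leave the bit unchanged. A single call to a register is a probe of its value.

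For a clause $\Gamma$ on distinct bits, let $\mathrm{Test}(\Gamma)$ be the sequence
$$b,\quad\text{probes of the negated bits},\quad a,\quad\text{probes of all bits of }\Gamma,\quad a,\quad\text{probes of the unnegated bits}.$$
Each bit is probed twice. The probe between the two calls to $a$ meets a guard exactly when the corresponding literal is true. So this window fails if and only if $\Gamma$ is false.

Our programs call $a$ only within tests, and our probes visit no controlled vertex other than guards. The window of a test therefore involves no choice in quiet play. Every other window contains a call to $b$ and never fails. Hence the assumption of Lemma 17 holds.

**Theorem 18.** *With one particle, ROTOR GAME is EXPTIME-complete even when $\overline G$ has a vertex whose deletion leaves a tree of radius 3. In particular, it is EXPTIME-complete for treewidth 2.*

*Proof.* Take a transition game, and remove repeated literals and tautological clauses from $\Phi$. Use one register $y$ written by Max and two banks of $n$ registers written by Min. All registers start with value zero.

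With $z'$ denoting the first bank and $z$ the second, a *round* consists of:

1. a call to $w_y$, then a call to the writer of each register of $z'$;
2. the tests of $\neg y\vee z'_1$, of $y\vee\neg z_1'$, and of each clause of $\Phi(z,z')$;
3. a call to $a'$.

The program is this round followed by the same round with the banks exchanged.

The quiet game simulates the transition game. Its first failing window occurs exactly in the round in which Max wins that game. By Lemma 17, the two games have the same winner, and Lemma 4 gives hardness.

After deleting $d$, the underlying graph consists of the four sink edges, the paths
$$q'-q-p-a\qquad\text{and}\qquad q'-p'-a',$$
the edge $q'-b$, and one path $b-x-w_x$ for each register. This is a tree of radius 3 centered at $q'$. ∎

## 7 One Particle on a Tree plus a Fixed Number of Edges

The previous graph has many independent cycles and many controlled vertices. We now bound both numbers by a constant. The memory is stored in exponentially large return flows, built from the path multigraph of [2, Section 2.3].

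### 7.1 Counters

Fix $k\ge2$ and put $L=2^{k+1}-1$. A *counter* consists of a center $o:[\ell_1,r_1]$ and two *arms*
$$\ell_i:[\ell_{i-1},\ell_{i-1},\ell_{i+1}],\qquad r_i:[r_{i-1},r_{i-1},r_{i+1}]\qquad(1\le i\le k).$$
Here $\ell_0=r_0=o$, and $\ell_{k+1}$ and $r_{k+1}$ lie outside the counter. They are its left and right *exits*.

**Lemma 19 (Arms).** *An arm lets every $L$-th entering particle through to its exit and returns the others to $o$. Its configuration after any given number $x<L$ of entries is computable in time polynomial in $k$.*

*Proof.* Suppose that the part of the arm beyond $\ell_i$ lets every $L'$-th particle through and is then back in its initial configuration. The vertex $\ell_i$ uses its outward arc for the $L'$-th time after exactly $2L'$ inward moves. This happens during entry number $2L'+1$, and $\ell_i$ is then back in its initial position. Starting from $L'=1$ at the exit gives period $L$.

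After $x<L$ entries, $\ell_1$ has made $x$ inward moves and $\max\{0,\lfloor(x-1)/2\rfloor\}$ outward moves. This determines its position and the number of entries into the rest of the arm. Repeat along the arm. ∎

Let $e_\ell$ and $e_r$ be the numbers of arrivals at $\ell_1$ and $r_1$ from outside the counter. The *value* of the counter is $C=e_r-e_\ell$. By Lemma 19, we can give it any initial value $0\le C<L$ by setting the right arm as after $C$ entries, which we count in $e_r$.

An *operation* consists of two successive passages of the particle through the counter. The first starts at $\ell_1$, $o$ or $r_1$, which changes $C$ by $-1$, $0$ or $+1$ respectively. The second starts at $o$.

**Lemma 20 (Counter).** *Consider a sequence of operations during which $|C|\le L-3$. In each operation, one passage leaves by the left exit and the other by the right exit. The first passage leaves by the left exit if and only if the new value satisfies $C\le0$.*

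*Proof.* After $j$ departures from $o$, the arms have been entered
$$n_\ell=e_\ell+\lceil j/2\rceil\qquad\text{and}\qquad n_r=e_r+\lfloor j/2\rfloor$$
times. We also prove by induction that both numbers lie in $[iL,\,iL+L-2]$ after $i$ operations. This holds for $i=0$.

In the next operation, an arrival at $\ell_1$ or $r_1$ from outside leaves both numbers below $(i+1)L$. So the particle reaches $o$. For the rest of the operation $e_\ell$ and $e_r$ are constant. The left and right arms next let the particle out at the departures from $o$ numbered
$$j_\ell=2\bigl((i+1)L-e_\ell\bigr)-1\qquad\text{and}\qquad j_r=2\bigl((i+1)L-e_r\bigr).$$
Since $j_r-j_\ell=1-2C$, the left exit comes first exactly when $C\le0$.

Successive exits of one arm are $2L$ departures apart, and $|j_r-j_\ell|<2L$. So the second passage uses the other exit. At that point the smaller of $n_\ell,n_r$ equals $(i+1)L$, and their difference is at most $|C|+1\le L-2$. ∎

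### 7.2 Simulating a Counter Machine

**Theorem 21.** *There is a fixed connected graph $H$ such that ROTOR GAME with one particle is EXPTIME-complete even when $\overline G$ is obtained from $H$ by subdividing six edges and all controlled vertices are vertices of $H$. In particular, the number of controlled vertices is constant, and deleting a fixed number of edges from $\overline G$ leaves a tree.*

*Proof.* Fix an alternating polynomial-space Turing machine for an EXPTIME-complete language, normalized as in Lemma 4. We use the standard simulation by counters [13]. The two halves of the tape are stored as two integers, and a third counter is used to multiply and divide them by the alphabet size.

This gives a *fixed* alternating machine with three counters. Each step reads the control state and which counters are zero, and changes each counter by at most one. The input is the initial value of one counter. All values stay in $[0,U]$ for some $U=2^{\mathrm{poly}}$. Choose $k$, polynomial in the input length, so that $L\ge U+8$.

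*The graph.* We build a programmed game with three counters as in Section 7.1. The right exit of each counter is $d$. Its left exit is a rotor $f$, the *filter*, whose list is given below. Each counter also has:

- two *recorders* $g^+:[r_1,b^+]$ and $g^-:[\ell_1,b^-]$, where $b^+$ and $b^-$ are guards whose quiet arcs go to $r_1$ and $\ell_1$ respectively;
- a vertex $w$ of Min with arcs to $g^-$, $o$ and $g^+$.

The value of a recorder is $1$ if its next arc goes to its guard, and $0$ otherwise. The two calls $w,o$ form an operation in which Min changes $C$ by $-1$, $0$ or $+1$. A decrement flips $g^-$, and an increment flips $g^+$.

We probe a recorder $g^\pm$ by the two calls $g^\pm,o$. These form an operation that changes $C$ by $\pm1$. We probe the *flag* $[C\le0]$ by one call to $o$, so two such probes form an operation that leaves $C$ unchanged.

By Lemma 20, each operation visits $f$ exactly once. The list of $f$ has one entry for each operation on this counter in the program. The entry is $b$ if the operation consists of two probes of the flag, and $d$ otherwise.

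Thus a probe of a recorder meets a guard exactly when the recorder has value $1$, and it flips the recorder. Of two probes of the flag, the first meets a guard exactly when $C\le0$, and the second exactly when $C>0$. Both are therefore probes in the sense of Section 6.2.

*The program.* Use a register $y$ written by Max and two banks of constant size written by Min. A bank holds a choice bit $z_1$, a control state, and copies of the three flags and the six recorders.

Let $\Phi(z,z')$ be a fixed CNF formula with the following meaning. The control state in $z'$ is not rejecting. This state, together with the updates shown by the changes in the recorder copies, describes a step of the machine from the state and flags in $z$. At a universal state this step is the one numbered $z'_1$. At an accepting state nothing changes.

A round consists of:

1. a call to $w_y$, the calls $w,o$ for each counter, and calls to the writers of $z'$;
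2. tests that $z_1'=y$ and that the three flag copies in $z'$ are correct;
3. tests that the six recorder copies in $z'$ are correct;
4. tests of the clauses of $\Phi(z,z')$, and a call to $a'$.

Each equality is tested by two clauses of two literals, so each test involves at most one flag or recorder. In step 3, each counter gains 4 through $g^+$ and loses 4 through $g^-$, which restores its value.

The program consists of two rounds, with the banks exchanged in the second. Initially, the bank playing the role of $z$ describes the initial state, flags and recorders.

*Correctness.* Outside $d$ and the counters, no vertex lies on a directed cycle avoiding $d$, and every passage through a counter ends by Lemma 19. So every call ends, as Definition 16 requires.

As long as no window fails, each quiet round performs one step of the machine. Max resolves the universal choices and Min the existential ones. Up to and including the first failure, $|C|\le U+5\le L-3$, so Lemma 20 applies.

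If the machine accepts, Min avoids every failure by simulating it faithfully. If it rejects, Max can force a failure, since Min must eventually make an illegal step or enter a rejecting state. By Lemma 17, Min wins the game exactly when the machine accepts.

Only the lengths of the six arms and the initial rotor positions depend on the input. The arms subdivide the edges $\ell_1f$ and $r_1d$ of the three counters, so the underlying graph has the stated form. ∎

## Future Work

We did not try to minimize the number of additional edges in Theorem 21. The first case left open is that of graphs with a single cycle, followed by cactus graphs.

Theorems 12 and 15 determine the achievable additive error on arborescences up to a factor $|V|^\varepsilon$. We do not know whether some error $\delta|V|$, with $\delta>0$ fixed, is already hard.

Finally, our lower bounds use the players' ability to choose at every visit. They leave open how far the algorithms of [2] extend beyond trees when players only choose initial rotor positions.
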